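# Approximating witnessing subsystems of low tree width in arbitrary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witnessing subsystem explains a lower bound on a reachability probability by a part of the system that meets the bound on its own. Finding a smallest one is NP-hard even for Markov chains of bounded directed tree-partition width. This paper shows that low width makes the problem approximable, and that only the witness needs to have low width. Suppose that an arbitrary finite Markov chain has a witness with $k$ states, tree width at most $w$, and strongly connected components of at most $c$ states. We compute a witness with $O(w^2\log(w+c)\cdot k)$ states in time polynomial for each fixed $w$, and one with $O(w^3\log(w+c)\cdot k\log k)$ states in polynomial time independent of $w$. The probability threshold is not relaxed, and no decomposition is required. In particular, we come within a constant factor of every witness of bounded directed tree-partition width, and within a logarithmic factor of every witness of bounded tree width. Under Gap-ETH, the factor $w^3$ in the second bound cannot be replaced by $w^{o(1)}$. Neither bound extends to maximal probabilities in Markov decision processes unless NP has quasi-polynomial algorithms.

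## 1 Introduction

When a model checker reports that a probabilistic system reaches its goal with probability at least $\lambda$, one wants to see why. A *witnessing subsystem*, or *witness*, is a part of the system that attains $\lambda$ without help from the rest [1, 16]. Besides serving as explanations, such subsystems drive abstraction refinement [6]. For both purposes they should be small.

Funke, Jantsch and Baier [11] showed that minimising the number of states is NP-hard for acyclic discrete-time Markov chains (DTMCs) and polynomial for tree-shaped ones. Tools therefore use mixed-integer programming or heuristics [13, 16]. Jantsch, Piribauer and Baier [14] asked whether it helps if the system resembles a tree. They introduced *directed tree-partition width*, proved NP-hardness at width six, and gave an exponential-time algorithm that follows a given tree partition of the system. They left open how to obtain such partitions, how to work with ordinary tree decompositions, and how to exploit width for approximation.

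This paper addresses the last two questions for DTMCs and bypasses the first. We place the width assumption on the *witness*. The system is arbitrary, and the algorithm competes with all of its tree-like witnesses. If the system, or just one minimal witness, has low tree width, this gives an approximation ratio in the usual sense. We know of no earlier guarantee in terms of the width of a witness.

There are two obstacles. First, there is no decomposition to traverse. Solutions found for different parts of the unknown witness may overlap in the system, and then their probabilities do not add up. Colour coding [2] prevents such overlaps, but takes time exponential in the size of the witness. Second, the threshold has to be met exactly, and the reduction of [14] shows that exponentially small differences in probability matter.

Maximising a supermodular value minus a price per element, our basic operation, is familiar from dense subgraph problems. So is the strategy of either finding a dense set or closing in on the optimum [4, 9]. A related design problem, minimising effective resistance under an edge budget, was approximated by different methods in [8].

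**Contributions.** Let a DTMC have a witness with $k$ states, tree width at most $w$, and strongly connected components of at most $c$ states.

- We compute a witness with $O(w^2\log(w+c)\cdot k)$ states in time polynomial for fixed $w$ (Sections 4 and 5). For fixed $w$ the factor is $O(\log k)$. It is constant if the witness is also acyclic or has bounded directed tree-partition width.
- With another parameter setting, the same algorithm runs in polynomial time, does not need to know $w$, and returns $O(w^3\log(w+c)\cdot k\log k)$ states.
- Under complexity assumptions, a polynomial dependence on $w$ is unavoidable in the second bound, and both bounds fail for Markov decision processes (MDPs) already for $w=2$ and $c=1$ (Section 3).

## 2 Preliminaries

**Graphs.** The tree width of a directed graph is that of its underlying undirected graph. A graph with $N$ vertices and tree width at most $w$ has each of the following.

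- **(T1)** A rooted tree decomposition of width at most $w$ with empty bags at the root and the leaves. Every non-leaf node has either two children with the same bag as its own, or one child whose bag differs from its own by one vertex [10, Chapter 7].
- **(T2)** A rooted tree decomposition of width at most $3w+2$ and depth $O(\log(N+1))$ [5].
- **(T3)** A set of at most $w+1$ vertices such that the remaining vertices form two sides, each of size at most $2N/3$, with no edge between them [10, Chapter 7].

A graph has directed tree-partition width at most $p$ if its vertices can be partitioned into blocks of size at most $p$ whose quotient is a directed tree. It then has tree width at most $2p-1$, and its strongly connected components have at most $p$ vertices [14].

**Markov chains and witnesses.** A DTMC $\mathcal M=(S,P,\iota)$ has a finite state set, a rational sub-stochastic transition matrix and a rational initial sub-distribution. States in $\mathrm{Goal}\subseteq S$ have no outgoing transitions. A *subsystem* arises by deleting states and setting entries of $P$ and $\iota$ to zero. It is a *witness* if it reaches $\mathrm{Goal}$ with probability at least $\lambda$. We assume $0<\lambda\le\Pr_{\mathcal M}(\lozenge\mathrm{Goal})$ and write $|\mathcal M|$ for the binary length of the input.

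**Walks.** Add a source $s$ with $P(s,\cdot)=\iota$, and a sink $t$ entered from every goal state with probability one. Put $V=S\cup\{s,t\}$ and $n=|V|$. Let $\delta=(p_{\min}/2)^n$, where $p_{\min}$ is the least positive transition probability. The *weight* of a walk is the product of its transition probabilities.

For $U\subseteq V$, let $h_U(x,y)$ be the total weight of the walks from $x$ to $y$ that visit $y$ only at the end and have all other states in $U$. Thus $h_U(x,x)=1$, and $U\cap S$ induces a witness if $h_U(s,t)\ge\lambda$. The strong Markov property gives
$$h_{U\cup U'}(x,z)\ \ge\ h_U(x,y)\,h_{U'}(y,z).\tag{1}$$

An *$(x,y)$-excursion* is a walk from $x$ to $y$ with at least one transition and no inner state equal to $x$ or $y$. We allow $x=y$. It is *inside* $U$ if its inner states lie in $U$. Let $e_U(x,y)$ be the total weight of the $(x,y)$-excursions inside $U$. Both $h_U$ and $e_U$ can be computed in polynomial time from linear equations.

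The function $U\mapsto e_U(x,y)$ is a nonnegative combination of indicators of conditions $I\subseteq U$. Hence it is *supermodular*: adding a set of new states increases its value at least as much when $U$ is larger. Supermodular functions can be maximised in polynomial time [12].

## 3 Hardness of approximating witnesses

**Definition 1.** An algorithm that computes witnesses has *guarantee* $F(k)$ against a class of witnesses if its output has at most $F(k)$ states whenever the input has a witness in that class with at most $k$ states.

By [14], guarantee $k$ is NP-hard to achieve against witnesses of directed tree-partition width six. We record two further limits, proved in Appendix A. The first uses a variant of the clique reduction in [11].

**Proposition 2.** *Consider polynomial-time algorithms on acyclic DTMCs, competing against all witnesses.*

1. *Under randomised Gap-ETH [7], none has guarantee $k f(k)$ for a computable nondecreasing $f(k)=k^{o(1)}$.*
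2. *Under the Dense versus Random conjecture [9, Conjecture 1.4], none has guarantee $O(k^{2-\varepsilon})$ for a fixed $\varepsilon>0$.*

A witness with $k$ states has tree width less than $k$. So the two assumptions exclude the factors $w^{o(1)}\operatorname{polylog}k$ and $w^{1-\varepsilon}\operatorname{polylog}k$, respectively, in polynomial time independent of $w$.

A subsystem of an MDP is a witness for the maximal probability if some scheduler attains $\lambda$ in it [14].

**Proposition 3.** *Consider polynomial-time algorithms for maximal probabilities in acyclic MDPs, competing against witnesses of tree width at most two. None has guarantee $O(k)$ unless $\mathrm P=\mathrm{NP}$. None has guarantee $k\cdot2^{(\log k)^{1-\varepsilon}}$, for a fixed $0<\varepsilon<1$, unless NP has quasi-polynomial algorithms.*

## 4 An algorithm for arbitrary Markov chains

The algorithm has a parameter $d$, which will be $1$ or $w+3$. It first grows a collection of state sets, and then joins them in series.

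### 4.1 Growing candidate sets

Let $\Omega$ be the set of powers of two in $[\delta,\delta^{-9}]$. Its size is polynomial in $|\mathcal M|$.

**Definition 4 (Profile).** A *profile* is a function
$$\varphi(H)=\sum_{x,y\in V}\alpha(x)\,e_H(x,y)\,\beta(y),$$
where $\alpha,\beta:V\to\Omega\cup\{0\}$ each have at most $d$ nonzero values.

A profile guesses the interface of a part of the unknown witness. The function $\alpha$ estimates how often each interface state is visited, and $\beta$ estimates the probability of reaching the goal from it.

> **Algorithm 1: Grow$(K)$**
>
> 1. Set $H_\varphi:=\varnothing$ for every profile $\varphi$. Call $H_\varphi$ *active* while $|H_\varphi|\le K$, and *full* otherwise.
> 2. Look for active sets $H_\varphi,H',H'',H'''$, not necessarily distinct, and a state $z$ such that
> $$\max\bigl\{\varphi(H_\varphi\cup A)-|A| \;:\; A\subseteq(H'\cup H''\cup H'''\cup\{z\})\setminus H_\varphi\bigr\}>\varphi(H_\varphi).$$
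> 3. If they exist, add a maximiser $A$ to $H_\varphi$ and go to step 2. Otherwise return all sets $H_\varphi$.

**Lemma 5.** *Grow$(K)$ takes time $|\mathcal M|^{O(d)}$. Every returned set $H=H_\varphi$ has at most $4K+1$ states and satisfies the following.*

1. *If $H$ is active and $A$ is covered by three active sets and one state, then $\varphi(H\cup A)-\varphi(H)\le|A|$.*
2. *For every $U\subseteq V$, we have $\varphi(H)-\varphi(H\cap U)\ge|H\setminus U|$.*

The first property bounds the value of the states that were left out. The second says that states outside the unknown witness have paid for their inclusion. The proof is in Appendix B.

For $K>n$ we let Grow$(K)$ mean Grow$(n)$, in which no set becomes full.

### 4.2 Pieces and routes

For each $x\in V$ and $\alpha\in\Omega$, compute a set $L\subseteq V$ maximising $\alpha\,e_L(x,x)-|L|$. These are the *loop sets*. A *piece* is a set $\{x\}\cup L\cup H$, where $x\in V$, $L$ is a loop set, and $H$ is empty or is returned by Grow$(K)$ for some $K\le n$.

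A *closed link* $(x,W,y)$ consists of two states and a piece. It has weight $h_W(x,y)$ and cost $|W|$. A *closed route* is a sequence of closed links, each starting where the previous one ends. Weights multiply and costs add. The empty route leads from a state to itself and has weight one.

For all $x,y$ and $j\le n$, dynamic programming over $j$ finds a heaviest closed route from $x$ to $y$ of cost at most $j$, if one exists. Call the union $Z$ of its pieces a *route set*. By (1), $h_Z(x,y)$ is at least the weight of the route.

> **Algorithm 2**
>
> 1. Compute all pieces and all route sets.
> 2. Take as candidates $S$ and all sets $(W\cup W'\cup Z\cup Z')\cap S$, where $W,W'$ are pieces and $Z,Z'$ are route sets.
> 3. Return a smallest candidate that induces a witness.

Algorithm 2 is deterministic, takes time $|\mathcal M|^{O(d)}$, and always returns a witness.

## 5 The size of the computed witness

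Fix a witness with tree width at most $w\ge1$ and strongly connected components of at most $c$ states. Extend it by $s$ and $t$, and delete the states that lie on none of its walks from $s$ to $t$. Let $T$ be its state set, including $s$ but not $t$. In the analysis we put $k=|T|\ge2$, which exceeds the original number of states by at most one.

A *witness walk* uses only transitions of this witness. We write $\bar h$ and $\bar e$ for the versions of $h$ and $e$ that count only witness walks. Thus $\bar h_T(s,t)\ge\lambda$.

Put $g=1$ if $d=w+3$. If $d=1$, put $g=\min\{n^3,\lceil Cw^3\log k\rceil\}$ for a sufficiently large absolute constant $C$. In both cases let
$$\gamma=g\,d^2.$$
We show that the output has $O(\gamma k\log(w+c))$ states. Proofs omitted from this section are in Appendix C.

### 5.1 Covering the witness or finding a detour

Call $(u,U,v)$ *trimmed* if $u\in U\subseteq T$, $v\in(T\cup\{t\})\setminus U$, and every state of $U$ lies on a walk counted by $\bar h_U(u,v)$. If $u\ne v$ and $\bar h_U(u,v)>0$, deleting $v$ and the unused states from $U$ gives a trimmed triple of the same value.

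The expected number of visits of the witness to a state may be exponential. Loop sets reproduce the effect of these repetitions.

**Lemma 6.** *Let $x\in U\subseteq T$ and $\eta=1-\bar e_U(x,x)\ge\delta$. Let $E$ be a set of $(x,y)$-excursions of total weight $q$, each visiting a state outside $U$. There is a loop set $L$ with $|L|\le3|U|$ such that, with probability at least $q/(3\eta)$, the DTMC started in $x$ makes zero or more $(x,x)$-excursions inside $L$ and then an excursion from $E$.*

Let $h_W^{\neg U}(x,y)$ be the probability that the DTMC started in $x$ is in $y$ at some time when all earlier states lie in $W$ and at least one of them lies outside $U$. Clearly $h_W^{\neg U}(x,y)\le h_W(x,y)$.

**Lemma 7.** *Let $(u,U,v)$ be trimmed, let $K\ge2|U|$ be an integer, and let $\theta\in[\delta^4,1]$. There is a piece $W$ with $|W|\le7K$ for which one of the following holds.*

**(i)** *$h_W(u,v)\ge\frac13\bigl(\bar h_U(u,v)-\theta|U|\bigr)$. If $u=s$, then moreover $\bar h_{W\cap U}(s,v)\ge\bar h_U(s,v)-\theta|U|$.*

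**(ii)** *There are $x\in U$ and $y\in U\cup\{v\}$ with*
$$\bar h_U(u,x)\;h_W^{\neg U}(x,y)\;\bar h_U(y,v)\ \ge\ \frac{\theta K}{24\gamma}.$$

The proof considers the profiles that match a tree decomposition of $U$. If all their sets are active, then Grow has reassembled $U$ along this decomposition, losing on average at most $\theta$ per state. If one of them is full, it contains a valuable detour.

### 5.2 Closing open links

In case (ii) we still have to get from $u$ to $x$ and from $y$ to $v$. To keep track of such tasks, we allow routes to contain *open links* $(u,U,v)$, where $U\subseteq T$, $u\neq v$ and $\bar h_U(u,v)>0$. An open link has weight $\bar h_U(u,v)/6$, cost zero and *size* $|U|$. The *open size* of a route is the sum of the sizes of its open links. When a construction yields a link with equal ends, we omit it, which does not decrease the weight.

**Lemma 8.** *Every open link $(u,U,v)$ admits one of the following replacements, at cost $O(\gamma|U|)$.*

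- Closing: *one closed link of at least the same weight.*
- Gain: *a route of at least twice the weight, with at most two open links, whose sets are disjoint subsets of $U$.*

Gains alone may be very unbalanced, so that repeating them is too expensive. The next lemma divides a link evenly and gives up some weight to do so.

**Lemma 9.** *There is a number $\Lambda\ge2$ with $\Lambda=O((wc)^3)$ such that every open link $(u,U,v)$ can be* split*, that is, replaced by a route with these properties:*

- *its weight is smaller by a factor of at most $\Lambda$;*
- *each of its open links has size at most $\frac34|U|$;*
- *for some $\ell\ge0$, its open size is $|U|-\ell$ and its cost is $O(\gamma\ell\log\Lambda)$.*

We now pay for splits with gains. The idea is to split until most of the open size can be closed cheaply. One step earlier, many links could not be closed cheaply, and the gains from some of them make up for all preceding splits. This reduces the open size by a constant factor, so the costs form a geometric series.

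**Proposition 10.** *For all $u,v\in T\cup\{t\}$ with $\bar h_T(u,v)>0$, there is a closed route from $u$ to $v$ of weight at least $\bar h_T(u,v)/6$ and cost $O(\gamma k\log(w+c))$.*

### 5.3 Meeting the threshold

It remains to remove the factor six. We use both cases of Lemma 7, at neighbouring values of $\theta$.

**Theorem 11.** *Suppose that a DTMC $\mathcal M$ has a witness with $k\ge2$ states, tree width at most $w\ge1$, and strongly connected components of at most $c$ states.*

1. *With $d=w+3$, Algorithm 2 returns a witness with $O(w^2\log(w+c)\cdot k)$ states in time $|\mathcal M|^{O(w)}$.*
2. *With $d=1$, it returns a witness with $O(w^3\log(w+c)\cdot k\log k)$ states in time $|\mathcal M|^{O(1)}$.*

*Proof.* It suffices to find a candidate with $O(\gamma k\log(w+c))$ states that induces a witness. If the cost bound of Proposition 10 exceeds $n$, then $S$ is such a candidate. Otherwise, for all $x,y\in T\cup\{t\}$ there is a route set $Z_{xy}$ within that bound with $h_{Z_{xy}}(x,y)\ge\bar h_T(x,y)/6$.

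Apply Lemma 7 to $(s,T,t)$ with $K=1728\gamma k$, for each power of two $\theta\in[\delta^4,1]$.

Suppose that (i) holds for the smallest $\theta$, with piece $W$. Then $\theta k<\delta^2$. Every state of $T$ lies on a witness walk from $s$ to $t$ with at most $2n$ transitions, and such a walk has weight at least $\delta^2$. Hence $T\subseteq W$, and $W\cap S$ induces a witness.

Otherwise, take the largest $\theta$ for which (ii) holds, with piece $W$ and states $x,y$. The left side of (ii) is at most one, so $\theta<1$. Therefore (i) holds for $2\theta$, with some piece $W'$. Let
$$X=W'\cup W\cup Z_{sx}\cup Z_{yt}.$$
Among the walks counted by $h_X(s,t)$, those that stay in $T$ before reaching $t$ have weight at least $\lambda-2\theta k$, by (i). By the strong Markov property, those that do not have weight at least
$$h_{Z_{sx}}(s,x)\;h_W^{\neg T}(x,y)\;h_{Z_{yt}}(y,t)\ \ge\ \frac1{36}\cdot\frac{\theta K}{24\gamma}\ =\ 2\theta k.$$
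Thus $h_X(s,t)\ge\lambda$. Since $|W|,|W'|\le7K$, the candidate $X\cap S$ has the required size. ∎

**Corollary 12.** *If a DTMC $\mathcal M$ has a witness with $k$ states and directed tree-partition width at most $p$, then, given $p$, a witness with $O(p^2\log(2p)\cdot k)$ states can be computed in time $|\mathcal M|^{O(p)}$.*

## 6 Conclusion

If a Markov chain has a small tree-like witness, a witness of comparable size can be found in polynomial time, whatever the rest of the chain looks like. The witness found need not itself have low width. The running time is a polynomial of high degree, and we have not implemented the algorithm.

Three questions remain. Can the dependence on $c$ be removed? Is a factor $1+\varepsilon$ possible for fixed $w$ in arbitrary chains? What is the right exponent of $w$ in polynomial time? Under the Dense versus Random conjecture, it lies between one and three.

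## References

1. E. Ábrahám, B. Becker, C. Dehnert, N. Jansen, J.-P. Katoen, R. Wimmer. Counterexample generation for discrete-time Markov models: an introductory survey. SFM 2014.
2. N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM 42, 1995.
3. M. Bellare, S. Goldwasser, C. Lund, A. Russell. Efficient probabilistically checkable proofs and applications to approximation. STOC 1993.
4. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.
5. H. L. Bodlaender. NC-algorithms for graphs with small treewidth. WG 1988.
6. R. Chadha, M. Viswanathan. A counterexample-guided abstraction-refinement framework for Markov decision processes. ACM Trans. Comput. Log. 12, 2010.
7. P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. FOCS 2017. arXiv:1708.04218.
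8. P. H. Chan, L. C. Lau, A. Schild, S. C. Wong, H. Zhou. Network design for $s$-$t$ effective resistance. arXiv:1904.03219.
9. E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA 2017. arXiv:1611.07866.
10. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
11. F. Funke, S. Jantsch, C. Baier. Farkas certificates and minimal witnesses for probabilistic reachability constraints. TACAS 2020. arXiv:1910.10636.
12. M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica 1, 1981.
13. S. Jantsch, H. Harder, F. Funke, C. Baier. SWITSS: computing small witnessing subsystems. FMCAD 2020. arXiv:2008.04049.
14. S. Jantsch, J. Piribauer, C. Baier. Witnessing subsystems for probabilistic systems with low tree width. GandALF 2021, EPTCS 346, 35–51. arXiv:2108.08070.
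15. D. Karger, R. Motwani, G. D. S. Ramkumar. On approximating the longest path in a graph. Algorithmica 18, 1997.
16. R. Wimmer, N. Jansen, E. Ábrahám, J.-P. Katoen, B. Becker. Minimal counterexamples for linear-time probabilistic verification. Theoret. Comput. Sci. 549, 2014.

## A Proofs for Section 3

**Proof of Proposition 2.** Given a graph with $N$ vertices, take two states $(x,1),(x,2)$ for each vertex $x$, and one goal state. Each $(x,1)$ has initial probability $1/N$ and moves to $(y,2)$ with probability $1/N$ for each neighbour $y$ of $x$. Each $(y,2)$ moves to the goal with probability one. Let $\lambda=2m/N^2$.

A set of $p$ vertices spanning $m$ edges gives a witness with $2p+1$ states. Conversely, a witness with $\ell$ states gives at most $\ell$ vertices spanning at least $m$ edges.

(1) Under randomised Gap-ETH, Densest $p$-Subgraph has no $p^{o(1)}$-approximation, even in FPT time [7]. Run the assumed algorithm for every $m$. For the optimal $m$ it gives $\ell\le(2p+1)f(2p+1)$. If $\ell>p$, delete vertices of minimum degree until $p$ remain. This keeps at least a fraction $p(p-1)/(\ell(\ell-1))$ of the edges, and so yields a $p^{o(1)}$-approximation.

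(2) The conjecture concerns every $0<\sigma<1$, every sufficiently small $\varepsilon'>0$ and every $p\le\sqrt N$. It says that no polynomial-time algorithm distinguishes $G(N,N^{\sigma-1})$, with high probability, from graphs whose densest $p$-vertex subgraph has average degree about $p^{\sigma-\varepsilon'}$.

We may assume $\varepsilon<1$. Take $\sigma=1-\varepsilon/3$, $\varepsilon'\le\varepsilon/3$ and $p=\lfloor N^{\varepsilon/6}\rfloor$. In the dense case, the assumed algorithm finds $O(p^{2-\varepsilon})$ vertices spanning $\Omega(p^{2-2\varepsilon/3})$ edges. In the random case, a set of $\ell\le N^{\varepsilon/3}$ vertices spans at most $\ell/2$ edges in expectation. By the Chernoff and union bounds, with high probability every such set spans $O(\ell\log N)$ edges. This distinguishes the two cases. ∎

**Proof of Proposition 3.** The optimum of Set Cover is NP-hard to approximate within any constant [3]. We amplify the gap by self-composition, as in [15].

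Take an instance of length $N$ with $p$ elements and optimum $q\ge2$. Form a tree of depth $j$ in which every inner node has one child for each set. Each node is a state, and the root is initial. An inner node moves uniformly to $p$ private states, one for each element. An element state has one action for each set containing the element, and this action leads to the corresponding child. Each leaf starts a deterministic path of $p+1$ states that ends in a goal state. Let $\lambda=1$.

In a witness, if an inner node has value one, then its children of value one form a cover. Hence every witness has at least $(p+1)q^j$ states. Conversely, use an optimal cover at every node and keep one transition for each element state. This gives a witness with at most $k=2(p+1)q^j$ states. Its graph is a tree in which some edges are replaced by parallel paths of length two, so its tree width is at most two.

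A guarantee $k f(k)$ therefore determines $q$ up to a factor $(2f(k))^{1/j}$. For constant $f$, take $j=1$. For $f(k)=2^{(\log k)^{1-\varepsilon}}$, take $j=\lceil(\log N)^{1/\varepsilon}\rceil$. Then $\log k=O(j^{1+\varepsilon})$, so the factor tends to one, and the MDP has quasi-polynomial size. ∎

## B Proofs for Section 4

**Proof of Lemma 5.** There are $|\mathcal M|^{O(d)}$ profiles, and each set grows at most $n$ times. Every maximum in step 2 is that of a supermodular function. This gives the time bound. Only active sets grow, by at most $3K+1$ states at a time, which gives the size bound. Property 1 is the termination condition applied to $A\setminus H$.

Property 2 holds initially. Suppose it holds for $H$ and a maximiser $A$ is added. Comparing $A$ with $A\cap U$ gives
$$\varphi(H\cup A)-\varphi(H\cup(A\cap U))\ge|A\setminus U|.$$
Supermodularity gives
$$\varphi(H\cup(A\cap U))-\varphi((H\cup A)\cap U)\ \ge\ \varphi(H)-\varphi(H\cap U)\ \ge\ |H\setminus U|.$$
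The sum of these inequalities is property 2 for $H\cup A$. ∎

## C Proofs for Section 5

For a trimmed triple $(u,U,v)$, and for $x\in U$ and $y\in U\cup\{v\}$, write
$$\eta(x)=1-\bar e_U(x,x),\qquad a(x)=\frac{\bar h_U(u,x)}{\eta(x)},\qquad b(y)=\bar h_U(y,v).$$
Then $a(x)$ is the total weight of all witness walks from $u$ to $x$ within $U$. Each of $\bar h_U(u,x)$, $b(y)$ and $\eta(x)$ is at least the weight of a simple path; for $\eta(x)$, take a path from $x$ to $v$. So they lie in $[\delta,1]$, and $a(x)\in[\delta,\delta^{-1}]$. We call the walks counted by $b(u)$ *successful*.

### C.1 Covering and detours

**Proof of Lemma 6.** Choose $\alpha\in\Omega$ with $|U|/\eta\le\alpha<2|U|/\eta$, and let $L$ be the loop set for $x$ and $\alpha$. Comparison with $U$ gives
$$\alpha\,e_L(x,x)-|L|\ge\alpha(1-\eta)-|U|.$$
Since $e_L(x,x)\le1$, we get $|L|\le3|U|$. Since $|L|\ge0$, we get $e_L(x,x)\ge1-2\eta$.

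An excursion from $E$ leaves $U$ before any return to $x$, so $q\le\eta$. From $x$, the DTMC follows an excursion from $E$ with probability $q$. With probability at least $1-2\eta-q$ it instead returns to $x$ inside $L$ and tries again. The probability of eventual success is at least $q/(q+2\eta)\ge q/(3\eta)$. ∎

**Proof of Lemma 7.** For $x\in U$ and $y\in U\cup\{v\}$, choose $\alpha(x),\beta(y)\in\Omega$ with
$$\frac{g\,a(x)}\theta\le\alpha(x)<\frac{2g\,a(x)}\theta,\qquad b(y)\le\beta(y)<2b(y).$$
This is possible because $g\le n^3\le\delta^{-3}$. Set both functions to zero elsewhere. Call a profile *matching* if it arises by restricting each of them to at most $d$ states. Consider the sets returned by Grow$(K)$. All pieces below have at most $1+3|U|+4K+1\le7K$ states.

*Case 1: some matching profile has a full set $H$.* Then $|H\setminus U|\ge K/2$. By Lemma 5(2), there is a pair $x,y$ with
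$$\alpha(x)\,q\,\beta(y)\ge\frac K{2d^2},\qquad\text{where } q=e_H(x,y)-e_{H\cap U}(x,y).$$
Hence $a(x)\,q\,b(y)\ge\theta K/(8\gamma)$. Here $q$ is the weight of the $(x,y)$-excursions inside $H$ that have an inner state outside $U$. Lemma 6 gives a piece $W=\{x\}\cup L\cup H$ with $h_W^{\neg U}(x,y)\ge q/(3\eta(x))$. This proves (ii).

*Case 2: all matching profiles have active sets.* A *test* is a pair $(\varphi,A)$, where $\varphi$ is matching and $A$ is covered by three active sets and one state. The test *catches* a walk if, for some $x,y$ with nonzero coefficient in $\varphi$, the walk contains an $(x,y)$-excursion that is inside $H_\varphi\cup A$ but not inside $H_\varphi$. By Lemma 5(1), the successful walks caught by the test have weight at most
$$\sum_{x,y}a(x)\bigl(e_{H_\varphi\cup A}(x,y)-e_{H_\varphi}(x,y)\bigr)b(y)\ \le\ \frac\theta g\,|A|,\tag{2}$$
where the sum ranges over those pairs $x,y$.

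**Claim.** There are an active set $H$ and a family of tests with $\sum|A|\le g|U|$ that catch every witness $(u,v)$-excursion that is inside $U$ but not inside $H$.

The part of a successful walk from its last visit to $u$ onwards is a $(u,v)$-excursion inside $U$. So the claim and (2) give
$$a(u)\,\bar e_{H\cap U}(u,v)\ge\bar h_U(u,v)-\theta|U|.$$
We have $a(u)=1/\eta(u)$ and $v\notin U$. Lemma 6, applied to the excursions counted by $\bar e_{H\cap U}(u,v)$, gives the first part of (i) with $W=\{u\}\cup L\cup H$. If $u=s$, then $a(u)=1$, which gives the second part. It remains to prove the claim.

*The claim for $d=w+3$.* The witness graph on $U\setminus\{u\}$ contains neither $s$ nor $t$, so its tree width is at most $w$. Take a decomposition as in (T1) and add $u,v$ to every bag.

For a node $i$, let $X_i$ be its bag. Let $D_i$ be the set of states that occur below $i$ but not in $X_i$. Then $D_i$ is the disjoint union of the sets $D_j$ of its children and at most one further state. All witness neighbours of $D_i$ in $U\cup\{v\}$ lie in $D_i\cup X_i$. Let $\varphi_i$ be the profile obtained by restricting $\alpha$ and $\beta$ to $X_i$, and let $H_i$ be its set.

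Working upwards, define sets $Q_i$, $R_i$ and $A_i$. The set $Q_i$ consists of the sets $R_j$ of the children and the further state, if there is one. Put
$$R_i=Q_i\cap H_i,\qquad A_i=Q_i\setminus H_i.$$
Each $(\varphi_i,A_i)$ is a test. The sets $A_i$ together with $R_{\mathrm{root}}$ partition $U\setminus\{u\}$, so $\sum|A_i|\le|U|$. Put $H=H_{\mathrm{root}}$.

An excursion as in the claim visits some $A_i$. Choose a lowest such node $i$. Then every state of $D_i$ that the excursion visits lies in $Q_i\subseteq H_i\cup A_i$. Extend a visit to $A_i$ in both directions up to the nearest states of $X_i$. The resulting subwalk is an excursion inside $H_i\cup A_i$ but not inside $H_i$. So $(\varphi_i,A_i)$ catches the walk.

*The claim for $d=1$.* Write $H_{xy}$ for the set of the matching profile of the pair $x,y$, and put $H=H_{uv}$. Take a decomposition of the witness graph on $U\setminus\{u\}$ as in (T2). Order these states linearly so that a state whose topmost bag is deeper is smaller. Put $u$ and $v$ above them all.

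For $z\in U\setminus\{u\}$, let $D(z)$ be the connected component of $z$ in the undirected witness graph on the states that are at most $z$. Let $N(z)$ be the set of neighbours of $D(z)$ in $U\setminus(D(z)\cup\{u\})$. They are all larger than $z$.

Since $D(z)$ is connected, its states occur only in the subtree rooted at the topmost bag of $z$. A state of $N(z)$ occurs in this subtree, and its topmost bag is not deeper than that of $z$. It therefore lies in the topmost bag of $z$. Hence $|N(z)|+1\le3w+3$, and each state belongs to $O(w\log k)$ of the sets $D(z)$.

For each $z$, each $x\in N(z)\cup\{u\}$ and each $y\in N(z)\cup\{v\}$, take the test consisting of the profile of $x,y$ and
$$A=D(z)\cap(H_{xz}\cup H_{zz}\cup H_{zy}\cup\{z\}).$$
These sets have total size at most $\sum_z(|N(z)|+1)^2|D(z)|\le g|U|$.

Now take an excursion as in the claim. Call a subwalk with at least one transition *canonical* if its inner states are smaller than both its ends. The whole excursion is canonical. Choose a shortest canonical subwalk, say from $x$ to $y$, that is not inside $H_{xy}$, and let $z$ be its largest inner state. Its inner states lie in $D(z)$, so $x\in N(z)\cup\{u\}$ and $y\in N(z)\cup\{v\}$. Cutting it at the visits to $z$ gives shorter canonical subwalks. By minimality, each of them is inside $H_{xz}$, $H_{zz}$ or $H_{zy}$. So the test for $z,x,y$ catches the walk. ∎

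### C.2 Gains and splits

For a trimmed triple $(u,U,v)$ and $z\in U\cup\{v\}$, put
$$B(z)=h_V(z,v),\qquad\rho(z)=B(z)/b(z).$$
We use the following instance of Ville's maximal inequality.

> $(\ast)$ Let $y\in U$ and $m\ge2\rho(y)$. Among the walks counted by $b(y)$, those that visit a state $z\in U$ with $\rho(z)\ge m$ have weight at most $b(y)/2$.

Indeed, let $f(z)$ be the weight of the prefixes in $U$ that first enter $\{\rho\ge m\}$ at $z$. Then
$$\sum_z f(z)b(z)\le\frac1m\sum_z f(z)B(z)\le\frac{B(y)}m\le\frac{b(y)}2.$$

**Proof of Lemma 8.** Trim the link, and apply Lemma 7 with $\theta=b(u)/(2|U|)$ and $K=2304\gamma|U|$. In case (i) we have $h_W(u,v)\ge b(u)/6$, which closes the link. In case (ii) we have
$$\bar h_U(u,x)\,h_W(x,y)\,b(y)\ge48\,b(u).\tag{3}$$
Let $U_2=\{z\in U:\rho(z)<2\rho(y)\}$ and $U_1=U\setminus U_2$. Then $\bar h_{U_2}(y,v)\ge b(y)/2$, by $(\ast)$ or because $y=v$.

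For $z\in U_2$, inequality (1) gives $\bar h_U(z,x)\,h_W(x,y)\,B(y)\le B(z)<2\rho(y)b(z)$. Hence
$$\bar h_U(z,x)\le\frac{2\,b(z)}{h_W(x,y)\,b(y)}.$$
Decompose the walks counted by $\bar h_U(u,x)-\bar h_{U_1}(u,x)$ at their first state $z$ in $U_2$. The prefix weights $f(z)$ satisfy $\sum_z f(z)b(z)\le b(u)$. Together with (3), this gives
$$\bar h_U(u,x)-\bar h_{U_1}(u,x)\le\frac{2\,b(u)}{h_W(x,y)\,b(y)}\le\frac{\bar h_U(u,x)}{2}.$$
So the route $(u,U_1,x),(x,W,y),(y,U_2,v)$, with its outer links open, has weight at least $48\,b(u)/144=b(u)/3$. This is a gain. ∎

**Proof of Lemma 9.** We may assume that the link is trimmed.

*Case 1: $|U|\ge12c$.* Order the strongly connected components of the witness graph on $U$ topologically. The component of $u$ comes first. Let $F$ be the union of the shortest prefix of this order with at least $|U|/2$ states. Then $|F|\le\frac34|U|$.

Apply (T3) to $U\setminus\{u\}$. Let $X$ be the union of the components that contain $u$ or a separator state, so $|X|\le(w+2)c$.

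For a successful walk, let $Z$ be the last component within $X\cap F$ that it visits. Let $x$ be its first state in $Z$, and $y$ its first state in $(X\setminus F)\cup\{v\}$. Between $Z$ and $y$ the walk avoids $X$, so it stays in one side $Y$ of the separation. If that stretch is empty, take the first side. Define:

- $U_1$, the union of the components before $Z$;
- $U_3$, the union of the component of $y$ and all later ones, or $\varnothing$ if $y=v$;
- $U_2=(Z\cup Y)\setminus(U_1\cup U_3)$.

These sets are disjoint. Each has at most $\frac34|U|$ states, since $U_1\subseteq F$, $U_3\subseteq U\setminus F$ and $|U_2|\le c+\frac23|U|$.

The walks with given $(x,y,Y)$ have weight at most $\bar h_{U_1}(u,x)\,\bar h_{U_2}(x,y)\,\bar h_{U_3}(y,v)$, and there are $O((wc)^2)$ such classes. The three open links of a heaviest class form the required route, at cost zero.

*Case 2: $|U|<12c$.* Divide $U$ into levels $U_i=\{z\in U:2^i\le\rho(z)<2^{i+1}\}$. We write $U_{>i}$, $U_{<i}$ and so on for unions of levels.

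Start at a nonempty level with at most $|U|/2$ states on either side. As long as a neighbouring level has more than twice as many states, move to it. Let $i$ be the final level. The moves never change direction, and the levels left behind have at most $|U_i|$ states in total. So each of $U_{>i}$ and $U_{<i}$ has at most
$$\min\{|U|/2+|U_i|,\ |U|-|U_i|\}\le\tfrac34|U|$$
states. Moreover, $U'=U_{i-1}\cup U_i\cup U_{i+1}$ has at most $5|U_i|$ states. Our route will have at most two open links, with sets $U_{>i}$ and $U_{<i}$, so $\ell\ge|U_i|$.

Put $Y=U_{\le i-2}\cup\{v\}$. By $(\ast)$,
$$\bar h_{U_{<i}}(y,v)\ge b(y)/2\qquad\text{for all }y\in Y.\tag{4}$$
For a successful walk, let $x$ be its first state outside $U_{>i}$. By $(\ast)$, the walks that avoid $U_{\ge i+2}$ from then on have weight at least $b(u)/2$. We classify these walks as follows.

- If $x\in Y$, the class is $x$.
- Otherwise the class is $(x,z,y)$, where $y$ is the first state in $Y$ and $z$ is its predecessor. From $x$ to $z$ the walk stays in $U'$.

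There are at most $(|U|+1)^3$ classes. So some class has weight at least $b(u)/J$, where $J=2(|U|+1)^3=O(c^3)$.

If this class is a state $x\in Y$, take the open links $(u,U_{>i},x)$ and $(x,U_{<i},v)$. By (4), the weight drops by a factor $O(J)$.

Otherwise put $\eta=1-\bar e_{U'}(z,z)$ and $p=P(z,y)/\eta$, and note that $\eta\ge P(z,y)\ge\delta$. Bounding the weight of the class gives
$$\bar h_{U_{>i}}(u,x)\;\bar h_{U'}(x,z)\;p\;b(y)\ge b(u)/J.\tag{5}$$
We also have $\bar h_{U_{>i}}(u,x)\,b(x)\le b(u)$ and $p\,b(y)\le b(z)$. So (5) implies $\bar h_{U'}(x,z)\,b(z)\ge b(x)/J$. Since $\rho(x)\le4\rho(z)$, inequality (1) now gives
$$h_V(x,z)\le\frac{B(x)}{B(z)}\le\frac{4\,b(x)}{b(z)}\le4J\,\bar h_{U'}(x,z).$$

Apply Lemma 8 repeatedly, starting from $(x,U',z)$, until no open link is left. No route from $x$ to $z$ has weight above $h_V(x,z)$, so there are at most $\log_2(24J)$ gains. The number of closings exceeds the number of gains by at most one. We obtain a closed route from $x$ to $z$ of weight at least $\bar h_{U'}(x,z)/6$ and cost $O(\gamma|U_i|\log J)$.

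Lemma 6, applied to $U'$ and the single transition from $z$ to $y$, gives a closed link from $z$ to $y$ of weight at least $p/3$ and cost $O(|U_i|)$. Place these two parts between the open links $(u,U_{>i},x)$ and $(y,U_{<i},v)$. By (4) and (5), the weight drops by a factor $O(J)$.

Taking $\Lambda$ to be a sufficiently large constant multiple of $(wc)^3$ covers both cases. ∎

### C.3 Paying for the splits

**Proof of Proposition 10.** Let $r=\lceil24\log_2\Lambda\rceil=O(\log(w+c))$. To *resolve* an open link, apply Lemma 8 to it and to the open links that arise, until none is left or $r$ gains have occurred. Fix one such run for each link. Call the link *easy* if no open link is left, and *hard* otherwise.

Resolving a link of size $\ell$ takes at most $2r+1$ steps and costs $O(\gamma r\ell)$. It neither increases the open size nor decreases the weight. For a hard link it multiplies the weight by at least $2^r\ge\Lambda^{24}$.

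We show that a route of open size $m>0$ can be turned into one of open size at most $\frac34m$, with no smaller weight and with additional cost $O(\gamma rm)$. For $u\ne v$, the proposition follows by iterating this from the open link $(u,T,v)$. For $u=v$, the empty route suffices.

If all open links are easy, resolve them. Otherwise resolve one hard link and then all easy links, and call the result $\mathcal R_0$. Obtain $\mathcal R_{j+1}$ from $\mathcal R_j$ by splitting every open link of size greater than $(3/4)^{j+1}m$, and then resolving all easy links.

By induction, the open links of $\mathcal R_j$ are hard and have size at most $(3/4)^jm$. The open size never increases and is eventually zero. The number of splits between $\mathcal R_0$ and $\mathcal R_{j+1}$ is at most
$$\sum_{i=1}^{j+1}(4/3)^i<6\,(4/3)^j.$$

If $\mathcal R_5$ has open size at most $m/4$, take $\mathcal R_5$. It involves fewer than $24$ splits, and the hard link resolved at the start makes up for them.

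Otherwise let $j\ge5$ be the last index for which $\mathcal R_j$ has open size greater than $m/4$. Select open links of $\mathcal R_j$ until their total size exceeds $m/4$. Each has size at most $(3/4)^jm<m/4$. So their total size is at most $m/2$, and there are at least $\frac14(4/3)^j$ of them.

Resolve the selected links. Treat the other links exactly as in the passage to $\mathcal R_{j+1}$. The resulting open size is at most $m/2+m/4$. Compared with $\mathcal R_0$, the weight is multiplied by at least
$$\Lambda^{24\cdot\frac14(4/3)^j}\cdot\Lambda^{-6(4/3)^j}=1.$$

In both cases, splits and easy links cost $O(\gamma r)$ per unit of open size that they remove. The hard links that are resolved have total size at most $3m/2$. So the additional cost is $O(\gamma rm)$, as required. ∎
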